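# Very Tall Matrix Multiplications using Quasi-Linear Work

Claude

*Autonomous unpublished manuscript*

## Abstract

In the MMV-RAM model of AI accelerators, the Matrix Multiplication Unit (MMU) multiplies an $n\times s$ matrix by an $s\times s$ matrix, where $s$ is fixed and $n$ is unbounded. The model leaves the work of this operation unspecified. We ask how much work it needs per row when $n$ is large. Known results on rectangular matrix multiplication give $s^{1+o(1)}$.

We prove that $O(s\log^2 s)$ ring operations per row suffice, additions included, over every ring, once $n\ge 2^{28s}$. For every fixed $\varepsilon>0$, a height quasi-polynomial in $s$ suffices for $O(s\log^{2+\varepsilon}s)$ operations per row. At height $2^{s^{1+o(1)}}$, we obtain $O(s\log^{3+\varepsilon}s)$ operations per row together with depth $O(\log s)$, which is optimal for fan-in two.

Consequently, on $B$-bit words, a vector unit with one extra instruction simulates a sufficiently tall MMU call in $O(\log(sB))$ steps, with work within a factor $\operatorname{polylog}(sB)$ of the input size. The required heights are far beyond practical sizes.

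## 1 Introduction

The matrix units of AI accelerators hold a small square operand and apply it to a long stream of rows. The TCU model [CSV19] captures this asymmetry, and so does the MMV-RAM model of Sobczyk, Sorrentino and Zouzias [SSZ25]. The latter pairs an MMU with a Vector Unit (VCU) whose instructions are AC[0] circuits. Its authors separate the two units in *depth*, using the hardness of parity.

The corresponding comparison of *work* is missing. Every algorithm in [SSZ25] is charged an unspecified amount $\mathcal M(n)$, linear in $n$, for a call with $n$ rows. The textbook circuit spends $\Theta(s^2)$ operations per row, while a vector addition on the same data spends $s$. Since $s$ does not grow with the input, the relevant quantity is the cost per row as $n\to\infty$. This leads to our question:

> On tall inputs, how much more work does the matrix unit need than the vector unit?

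Two lines of research come close to an answer.

The first concerns rectangular exponents. Lotti and Romani [LR83] showed that $s^{1+\varepsilon}$ operations per row suffice when $n$ is a large enough power of $s$. Following the bound $\omega\le 9/4$ [Ope26], the best upper bound known to us at $n=s^k$ is $s^{1+1/(4k)+o(1)}$ per row, for fixed $k\geq 1$ and in characteristic zero [Uzn26, ABZ26, Li26]. These results determine the limiting exponent, but do not give a polylogarithmic overhead.

The second does give polylogarithmic overhead, for a different shape. Coppersmith's algorithm multiplies an $N\times N^{0.17}$ matrix by an $N^{0.17}\times N$ matrix in $N^2\operatorname{polylog}N$ operations [Cop82, Wil14]; see [Thin26] for recent work on the rank of this shape. It needs one dimension to be much smaller than the other two. In an MMU call, the two smallest dimensions are equal.

### 1.1 Contributions

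We show that the gap in work is at most polylogarithmic.

**Theorem 1.1 (Informal, see Thms. 4.1–4.3).** *Fix $0<\varepsilon\le1$. Over every ring, the product of an $n\times s$ and an $s\times s$ matrix has arithmetic circuits of fan-in two with each of the following guarantees.*

| Height $n$ at least | Total operations | Depth | Proof |
|---|---|---|---|
| $2^{28s}$ | $O(ns\log^2 s)$ | no claim | Thm. 4.1 |
| $2^{(\log s)^{O(1)}}$ | $O(ns\log^{2+\varepsilon}s)$ | no claim | Thm. 4.2 |
| $2^{s^{1+o(1)}}$ | $O(ns\log^{3+\varepsilon}s)$ | $O(\log s)$ | Thm. 4.3 |

Every circuit needs $ns$ gates and depth $\log s$. To our knowledge, no bound of $s\operatorname{polylog}s$ total operations per row has appeared for any height. A bound on tensor rank alone would not give one, since it ignores additions.

The contributions are the following.

1. We give a transformation that reduces the number of multiplications per row of a bilinear algorithm, while barely increasing the use of its encoding and decoding circuits (Theorem 3.3). Three ways of iterating it prove Theorem 1.1.
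2. We bound the bit-level work of the MMU and simulate tall calls on the VCU (Corollaries 4.4 and 4.5).
3. We address a question left open in [SSZ25, §3.3.2]: what is gained if every $s\times s$ block has its own right operand? In an algebraic version of the model, for large batches and a constant number of steps, the gain is a factor $s^{\omega-2+o(1)}$ in the number of values computed (Theorem 4.6).

Theorem 1.1 also sharpens a classical example of mass production [Pau76, Kre23]. Almost every linear map on $\mathbb F_2^s$ needs $\Omega(s^2/\log s)$ gates. Given $2^{28s}$ inputs at once, every such map needs only $O(s\log^2s)$ gates per input.

Our transformation is a form of Pan's trilinear aggregation [Pan80]: several products are superimposed, and the interference is then subtracted. Exploiting the redundancy of an arbitrary given algorithm goes back to Coppersmith and Winograd [CW82], who generalized an identity of Schönhage [Sch81]; see also [AL26]. Similar cancellations along several axes occur in [CKSU05]. What we add is the accounting of additions, which allows the transformation to be repeated $\log s$ times, and a splitting argument that keeps the depth logarithmic.

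### 1.2 Notation

Logarithms are in base two, and $s\ge2$. We write $\mathbf I_m$ for the identity matrix and $\otimes$ for the Kronecker product. Two square matrices are identified if they differ by the same permutation of rows and columns. Hidden constants may depend on $\varepsilon$.

### 1.3 Outline

Section 2 states the problem and the results that we import. Section 3 develops the transformation. Section 4 proves the three bounds and their applications, and Section 5 lists open questions.

## 2 Background and definitions

**Problem 2.1 (*Tall product*).** Given $\mathbf A\in\mathcal R^{n\times s}$ and $\mathbf W\in\mathcal R^{s\times s}$ over a ring $\mathcal R$, return $\mathbf A\mathbf W^\top$. We call $n$ the *height* and $\mathbf W$ the *operand*.

The transposition only renames inputs. It lets us view the task as applying $\mathbf W$ to $n$ column vectors.

### 2.1 Circuits

Arithmetic circuits have gates $+,-,\times$ of fan-in two and arbitrary fan-out, and may use the constant $0$. Size is the number of gates. A circuit without $\times$ gates is *additive*.

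In our circuits, each multiplication takes an integer linear form in $\mathbf A$ on the left and one in $\mathbf W$ on the right. Their correctness over $\mathbb Z$ therefore implies correctness over every ring.

The next two facts are used only in the applications.

**Fact 2.2 ([SS71]; [Weg87, Ch. 3]).** *For $B\ge4$, Boolean circuits of fan-in two and depth $O(\log B)$ can add $B$-bit integers in size $O(B)$, and multiply them in size $\mathsf M(B)=O(B\log B\log\log B)$.*

**Fact 2.3 ([Sch81]; [BCS97, Chs. 14–15]).** *Let $\omega$ be the exponent of matrix multiplication over a field. The rank of the $q\times q$ matrix product is $q^{\omega+o(1)}$. The rank of $k$ independent $s\times s$ products is at least $ks^\omega$. A circuit for a bilinear map, even with arbitrary field constants, has at least half as many multiplications as the rank of the map.*

## 3 Schemes: bilinear algorithms with their additions

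### 3.1 Cost model

A *scheme* of *dimension* $\mu$ with $R$ *sites* consists of:

- an *encoder* $\mathbf E\in\mathbb Z^{R\times\mu}$ and a *decoder* $\mathbf D\in\mathbb Z^{\mu\times R}$, each given by an additive circuit;
- a vector $\mathbf w$ of $R$ integer linear forms in the entries of $\mathbf W$.

Using one multiplication per site, the scheme applies the matrix
$$\mathbf M(\mathbf W)=\mathbf D\,\operatorname{diag}(\mathbf w)\,\mathbf E$$
to its input. It is an *$s$-scheme* if $\mathbf W$ is $s\times s$ and $\mathbf M(\mathbf W)=\mathbf I_m\otimes\mathbf W$ for some $m$. It is *closed* if $\mathbf D\mathbf E=0$. We track three quantities:

- the *redundancy* $\rho=R/\mu$;
- the *cost* $\gamma$, which is the total number of gates in the encoder and decoder, divided by $\mu$;
- the *weight* $\nu\ge1$, an upper bound on the sum of the absolute values of the coefficients of each form.

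The *textbook scheme* $T_b$ is the $b$-scheme that copies each of its $b$ inputs to $b$ sites and adds the products in balanced trees. It has $\rho=b$, $\gamma=b-1$ and $\nu=1$.

**Lemma 3.1.** *Consider $t$ schemes, each with dimension $\mu=ms$, weight $\nu$ and $R=\rho\mu\ge\mu$ sites. Suppose that their matrices sum to $\mathbf I_m\otimes\mathbf W$ and their costs sum to $\Gamma$. For $n\ge tR\nu$, Problem 2.1 has a circuit with at most*
$$2ns\,t\rho\ \text{ multiplications and }\ 2ns(\Gamma+t)+n\ \text{ other gates.}$$
*If the encoder and decoder depths of each scheme sum to at most $\Delta$, the circuit has depth at most $\Delta+O(\log(2t\nu))$.*

*Proof.* Evaluate all forms once, by balanced trees, with at most $tR\nu\le n$ gates. Split the rows into $\lceil n/m\rceil\le 2n/m$ groups of $m$, padding with zeros. Run all schemes on each group and add their outputs by balanced trees. ∎

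### 3.2 Closure and products

**Lemma 3.2.**

1. *Every scheme can be made closed without changing its matrix or weight. This doubles $R$, adds $\rho$ to the cost, and adds one to the decoder depth.*
2. *Two schemes $\Sigma_1,\Sigma_2$ have a product $\Sigma_1\otimes\Sigma_2$ whose matrix is the linear extension of*
$$\mathbf M(\mathbf W_1\otimes\mathbf W_2)=\mathbf M_1(\mathbf W_1)\otimes\mathbf M_2(\mathbf W_2).$$
*The quantities $\mu,R,\rho,\nu$ multiply. Bounds on encoder depths add, as do bounds on decoder depths. The cost is*
$$\gamma=\gamma_1+\rho_1\gamma_2.$$
*The product is closed if $\Sigma_1$ is. The product of an $s_1$-scheme and an $s_2$-scheme is an $s_1s_2$-scheme.*

*Proof.* For (1), duplicate the sites and give the duplicates the form $0$. Decode a pair $(\mathbf z,\mathbf z')$ as $\mathbf D(\mathbf z-\mathbf z')$.

For (2), take
$$\mathbf E=(\mathbf I_{R_1}\otimes\mathbf E_2)(\mathbf E_1\otimes\mathbf I_{\mu_2}),\qquad \mathbf D=(\mathbf D_1\otimes\mathbf I_{\mu_2})(\mathbf I_{R_1}\otimes\mathbf D_2),$$
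and extend $\mathbf w(\mathbf W_1\otimes\mathbf W_2)=\mathbf w_1(\mathbf W_1)\otimes\mathbf w_2(\mathbf W_2)$ linearly. The circuits of $\Sigma_1$ are used $\mu_2$ times and those of $\Sigma_2$ are used $R_1$ times, which gives the cost. The other claims follow from the construction and the mixed-product property. ∎

The cost formula is asymmetric: $\gamma_1$ is not multiplied by any redundancy. We will always put the expensive scheme first.

### 3.3 Speculative aggregation

Products enlarge the operand, but they also increase the redundancy. To bring it down again, we follow the pattern that [SSZ25] call speculation. We let $c$ different inputs share the same sites, and afterwards revert their interference.

Fix a closed scheme and an integer $c\ge2$. We work with arrays that have $c$ axes, each of which is *short* (length $\mu$) or *long* (length $R$). For the rest of this section, a subscript on a map denotes an axis:

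- $\mathbf E_l$ applies $\mathbf E$ along a short axis $l$, making it long;
- $\mathbf D_l$ applies $\mathbf D$ along a long axis $l$, making it short;
- $\mathbf w_l$ applies $\operatorname{diag}(\mathbf w)$ along a long axis $l$.

Maps along different axes commute. For an array $\mathbf a$, define
$$\mathbf a^*=\sum_{l\text{ long}}\mathbf w_l\,\mathbf a .$$
Computing $\mathbf a^*$ takes just one multiplication per entry: the entry at $(p_1,\dots,p_c)$ is multiplied by the form $\sum_{l\text{ long}}\mathbf w(p_l)$. If axis $l$ of $\mathbf a$ is long, then
$$\mathbf D_l(\mathbf a^*)-(\mathbf D_l\mathbf a)^*=\mathbf D_l\mathbf w_l\,\mathbf a,\tag{1}$$
because the terms of all other long axes cancel.

> **Algorithm 3.1: Aggregation of order $c$**
>
> *Input:* arrays $\mathbf x_1,\dots,\mathbf x_c$, where axis $k$ is the only short axis of $\mathbf x_k$.
>
> 1. $\mathbf z\gets\sum_k\mathbf E_k\mathbf x_k$. ▷ Superimpose.
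> 2. $\mathbf u_{lk}\gets\mathbf D_l\mathbf x_k$ for all $l\ne k$.
> 3. $\mathbf v_l\gets\sum_{k\ne l}\mathbf E_k\mathbf u_{lk}$ for all $l$.
> 4. Compute $\mathbf z^*$ and all $\mathbf x_k^*$, $\mathbf v_l^*$, $\mathbf u_{lk}^*$. ▷ Multiply.
> 5. Return $\mathbf y_l\gets\mathbf D_l\mathbf z^*-\mathbf v_l^*-\sum_{k\ne l}\mathbf E_k\big(\mathbf D_l\mathbf x_k^*-\mathbf u_{lk}^*\big)$ for all $l$. ▷ Revert.

This is again a scheme. Its sites are the entries of $\mathbf z,\mathbf x_k,\mathbf v_l,\mathbf u_{lk}$, its encoder is Lines 1–3, and its decoder is Line 5.

**Theorem 3.3 (Aggregation).** *Let a closed scheme have matrix $\mathbf M$ and parameters $\mu,R,\rho,\gamma,\nu$, and let $2\le c\le\rho$. Algorithm 3.1 is a closed scheme with matrix $\mathbf I_{cR^{c-1}}\otimes\mathbf M$. Its parameters satisfy*
$$\frac\rho c+2\le\rho'\le\frac\rho c+3,\qquad \gamma'\le\Big(1+\frac{2(c-1)}\rho\Big)\gamma+3\rho,$$
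*as well as $R^c\le R'\le4R^c$ and $\nu'\le c\nu$.*

*Proof.* Since $\mathbf D_l\mathbf E_l=0$, we have
$$\mathbf D_l\mathbf z=\sum_{k\ne l}\mathbf E_k\mathbf D_l\mathbf x_k=\mathbf v_l.$$
Applying (1) to $\mathbf z$ and to each $\mathbf x_k$ with $k\ne l$ gives
$$\mathbf y_l=\mathbf D_l\mathbf w_l\mathbf z-\sum_{k\ne l}\mathbf E_k\mathbf D_l\mathbf w_l\mathbf x_k=\mathbf D_l\mathbf w_l\Big(\mathbf z-\sum_{k\ne l}\mathbf E_k\mathbf x_k\Big)=\mathbf D_l\mathbf w_l\mathbf E_l\mathbf x_l .$$
Thus $\mathbf M$ is applied to each of the $R^{c-1}$ lines of $\mathbf x_l$ along axis $l$.

The new decoder composed with the new encoder is Line 5 with all stars erased. It vanishes, because $\mathbf D_l\mathbf z=\mathbf v_l$ and $\mathbf D_l\mathbf x_k=\mathbf u_{lk}$. So the new scheme is closed.

Its dimension and number of sites are
$$\mu'=c\mu R^{c-1},\qquad R'=R^c+2c\mu R^{c-1}+c(c-1)\mu^2R^{c-2}.$$
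Hence $\rho'=\rho/c+2+(c-1)/\rho$ and $R'\le R^c(1+c/\rho)^2\le4R^c$. Each new form is a sum of at most $c$ old forms.

It remains to count gates. Put $J=c(c-1)\mu R^{c-2}$.

- The circuit for $\mathbf E$ is used $cR^{c-1}$ times in Line 1, and $J$ times in each of Lines 3 and 5.
- The circuit for $\mathbf D$ is used $cR^{c-1}$ times on $\mathbf z^*$, $J$ times in Line 2, and $J$ times on the arrays $\mathbf x_k^*$.

These uses contribute $(cR^{c-1}+2J)\gamma\mu/\mu'=(1+2(c-1)/\rho)\gamma$ to the cost. The remaining gates contribute at most $\rho$ in Line 1, $c-2$ in Line 3, and $c+(c-1)/\rho$ in Line 5. Their total is at most $\rho+2c\le3\rho$. ∎

When $\rho$ is much larger than $c$, the redundancy drops by almost a factor $c$, while the accumulated cost is multiplied by almost $1$.

Depth behaves less well. The new encoder and the new decoder each contain both old circuits in series, so repeated aggregation can double the depth every time. We avoid this by keeping the four kinds of sites apart. Say that a scheme has *profile* $(\alpha,\beta)$ if its encoder has depth at most $\alpha$ and its decoder has depth at most $\beta$.

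**Lemma 3.4 (Split aggregation).** *In Theorem 3.3, suppose that the given scheme has profile $(\alpha,\beta)$, and let $h=\lceil\log c\rceil$. Then $\mathbf I_{cR^{c-1}}\otimes\mathbf M$ is the sum of the matrices of the following four schemes. Each has weight $c\nu$, and their total cost is at most $(1+3c/\rho)\gamma+4\rho$.*

| Sites | Output $l$ | Redundancy | Profile |
|---|---|---|---|
| $\mathbf z$ | $\mathbf D_l\mathbf z^*$ | $\rho/c$ | $(\alpha+h,\ \beta)$ |
| $\mathbf x_k$ | $-\sum_{k\ne l}\mathbf E_k\mathbf D_l\mathbf x_k^*$ | $1$ | $(0,\ \alpha+\beta+h)$ |
| $\mathbf v_l$ | $-\mathbf v_l^*$ | $1$ | $(\alpha+\beta+h,\ 0)$ |
| $\mathbf u_{lk}$ | $\sum_{k\ne l}\mathbf E_k\mathbf u_{lk}^*$ | $\le1$ | $(\beta,\ \alpha+h)$ |

*Proof.* The four outputs sum to Line 5. Absorb the minus signs into the forms and use balanced trees for the sums; this gives the profiles. The schemes share no gates, so the arrays $\mathbf u_{lk}$ are computed twice, and the maps $\mathbf E_k$ of Line 5 are applied twice. Each old circuit is therefore used $cR^{c-1}+3J$ times. The remaining gates contribute at most $\rho+3c\le4\rho$ to the cost. ∎

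All four profiles have the same sum, $\alpha+\beta+h$.

## 4 Tall products in quasi-linear work

### 4.1 The basic algorithm

The first algorithm alternates between doubling the operand and roughly halving the redundancy.

**Theorem 4.1 (Work).** *For $n\ge2^{28s}$, Problem 2.1 has a circuit of size $O(ns\log^2s)$ over every ring. Only $O(ns\log s)$ of its gates are multiplications.*

*Proof.* Let $\Sigma_0$ be the closure of $T_1$. It has $R_0=\rho_0=2$ and $\gamma_0=1$. Let $\Sigma_{r+1}$ be the aggregation of order $2$ of $\Sigma_r\otimes T_2$. Then $\Sigma_r$ is a closed $2^r$-scheme.

The product $\Sigma_r\otimes T_2$ has redundancy $2\rho_r$ and cost $\gamma_r+\rho_r$. Theorem 3.3 gives $\rho_r+2\le\rho_{r+1}\le\rho_r+3$, so
$$2(r+1)\le\rho_r\le3(r+1).\tag{2}$$
It also gives
$$\gamma_{r+1}\le\Big(1+\frac1{\rho_r}\Big)(\gamma_r+\rho_r)+6\rho_r\le\Big(1+\frac1{2(r+1)}\Big)\gamma_r+22(r+1).$$
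Since $15(r+1)^2+29.5(r+1)\le15(r+2)^2$, induction yields
$$\gamma_r\le15(r+1)^2.\tag{3}$$

For the sites, $R_{r+1}\le4(4R_r)^2$. Thus $64R_{r+1}\le(64R_r)^2$, and $R_r\le2^{7\cdot2^r}$. Products and aggregations preserve the inequality $\nu\le R$, because $cR\le R^c$ for $R\ge2$.

Take $r=\lceil\log s\rceil$ and pad the operand to size $2^r<2s$. Then $R_r\nu_r\le R_r^2\le2^{28s}$, and Lemma 3.1 with $t=1$ completes the proof. ∎

### 4.2 Improving the height

The height above is exponential because the number of sites is squared $\log s$ times. We now increase $\log s$ by a small constant fraction at each level. Only $O(\log\log s)$ levels are then needed.

**Theorem 4.2 (Height).** *For every $0<\varepsilon\le1$ there is a constant $C$ such that, for $n\ge2^{C(\log s)^C}$, Problem 2.1 has a circuit of size $O(ns\log^{2+\varepsilon}s)$ over every ring. Only $O(ns)$ of its gates are multiplications.*

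*Proof.* Put $K=\lceil8\cdot2^{7/\varepsilon}\rceil$, so that $2K(8/K)^{2+\varepsilon}\le1/K$. For every $r\ge1$ we construct a closed $2^r$-scheme $\Pi_r$ with
$$\rho(\Pi_r)\le2K,\qquad\gamma(\Pi_r)\le G\,r^{2+\varepsilon},\qquad\text{where }G=12K^3 .$$
For $r<K/4$, take $\Pi_r=\Sigma_r$. The bounds follow from (2) and (3).

For $r\ge K/4$, put $r_2=\lfloor8r/K\rfloor$ and $r_1=r-r_2$. Then $4r/K\le r_2\le8r/K$, and both $r_1$ and $r_2$ lie between $1$ and $(1-4/K)r$. The product $\Pi_{r_1}\otimes\Pi_{r_2}$ has redundancy $\rho\le4K^2$ and cost at most
$$G\,r^{2+\varepsilon}\Big(1-\frac4K+2K\Big(\frac8K\Big)^{2+\varepsilon}\Big)\le\Big(1-\frac3K\Big)G\,r^{2+\varepsilon}.$$

If $\rho\le2K$, let $\Pi_r$ be this product. Otherwise, aggregate it with order $c=\lceil\rho/K\rceil$. We have $2\le c\le\min(\rho,4K)$ and $(c-1)/\rho\le1/K$. By Theorem 3.3, the result has redundancy at most $K+3\le2K$ and cost at most
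$$\Big(1+\frac2K\Big)\Big(1-\frac3K\Big)G\,r^{2+\varepsilon}+12K^2\le\Big(1-\frac1K\Big)G\,r^{2+\varepsilon}+\frac GK\le G\,r^{2+\varepsilon}.$$

Let $L(r)$ be the logarithm of the number of sites of $\Pi_r$. It is $O(1)$ in the base cases, and otherwise
$$L(r)\le4K\big(L(r_1)+L(r_2)\big)+2 .$$
The recursion has at most $1+(K/4)\ln r$ levels, so $L(r)$ is bounded by a polynomial in $r$. As before, $\nu\le R$. Apply Lemma 3.1 with $t=1$ and $r=\lceil\log s\rceil$. ∎

### 4.3 Improving the depth

We next maintain a *sum* of schemes, one for each encoder depth, and aggregate each summand separately. A deep encoder is then never composed with a deep decoder.

**Theorem 4.3 (Depth).** *For every $0<\varepsilon\le1$ there is a threshold $n_0(s)=2^{s^{1+o(1)}}$ such that, for $n\ge n_0(s)$, Problem 2.1 has a circuit over every ring with*
$$O(ns\log^{3+\varepsilon}s)\text{ gates and depth }O(\log s).$$

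*Proof.* The textbook circuit handles bounded $s$, so assume that $s$ is large. Let $r=\log s$, and let $b$ be the least power of two with $b\ge r^{\varepsilon/2}$. Put
$$q=\Big\lceil\frac r{\log b}\Big\rceil,\quad c=4b,\quad t=\Big\lceil\Big(3+\frac2\varepsilon\Big)r\Big\rceil,\quad\theta=6t,\quad\lambda=2\log b+3+\lceil\log4t\rceil .$$
Since $\log b\ge(\varepsilon/2)\log r$, we have $q\lambda\le(2+2/\varepsilon+o(1))r<t$.

We perform $q$ rounds. After round $i$, we hold a family of schemes with the following properties:

- They have a common dimension, and each has redundancy exactly $\theta$ and weight $c^i$.
- Their matrices sum to $\mathbf I\otimes\mathbf W$, for an operand of size $b^i$.
- They have distinct labels $\alpha\in\{0,\dots,i\lambda\}$, and the scheme labelled $\alpha$ has profile $(\alpha,\ i\lambda-\alpha)$.

In particular, the family has at most $t$ members. We may always raise the redundancy by adding unused sites, which costs no encoder or decoder gates. For $i=0$, take $T_1$ padded in this way.

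Round $i+1$ has three stages.

*Enlarge.* Replace each member $\Sigma$ by the closure of $\Sigma\otimes T_b$. The matrix of a product is linear in the matrix of its first factor. Hence the matrices now sum to $\mathbf I\otimes\mathbf W$ for an operand of size $b^{i+1}$. Each member has redundancy $2b\theta$, its cost has grown by at most $2b\theta$, and its decoder depth has grown by at most $\log b+1$. Its encoder depth is unchanged.

*Split.* Apply Lemma 3.4 with order $c$ to each member. All members have the same dimension and number of sites, so all pieces act on the same input arrays. Their matrices again sum to copies of $\mathbf W$. Each member yields one $\mathbf z$-piece of redundancy $2b\theta/c=\theta/2$, and three pieces of redundancy at most $1$. Every profile has sum $i\lambda+2\log b+3$.

*Merge.* Group the pieces by the first entry of their profile, which becomes the new label. Combine each group into one scheme by placing its encoders side by side and adding its decoder outputs. There are at most $4t$ pieces, so this adds at most $\lceil\log4t\rceil$ to the decoder depth. The old labels were distinct, so each group contains at most one $\mathbf z$-piece. Its redundancy is therefore at most $\theta/2+3t=\theta$. Padding to $\theta$ restores all three properties.

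Let $\Gamma_i$ be the total cost after round $i$. The factor in Lemma 3.4 is $1+3c/(2b\theta)=1+1/t$, so
$$\Gamma_{i+1}\le\Big(1+\frac1t\Big)(\Gamma_i+2tb\theta)+8tb\theta+4t=\Big(1+\frac1t\Big)\Gamma_i+O(bt^2).$$
Since $q\le t$, this gives $\Gamma_q=O(qbt^2)$.

The number of sites per member satisfies $R_{i+1}=2(2b^2R_i)^c$. Hence $\log R_q=O(c^q\log r)$, where $c^q=4^qb^q=s^{1+o(1)}$.

Finally, pad the operand to size $b^q\le bs$, and apply Lemma 3.1 with $n_0=tR_qc^q$. The size is
$$O\big(nbs\,(\Gamma_q+t\theta)\big)=O(ns\,b^2r^3)=O(ns\,r^{3+\varepsilon}),$$
and the depth is $q\lambda+O(\log(tc^q))=O(r)$. ∎

### 4.4 Applications to MMV-RAM

#### 4.4.1 The work of the MMU and its simulation by the VCU

We take the MMU to compute modulo $2^B$, with $B\ge4$. This covers [SSZ25], where the word length $B$ is chosen to prevent overflow. Because our circuits work over every ring, their intermediate values need no extra bits.

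**Corollary 4.4.** *The MMU operation on $n$ rows has Boolean circuits of fan-in two with:*

1. *size $O\big(ns(B\log^2s+\mathsf M(B)\log s)\big)$, at the heights of Theorem 4.1;*
2. *size $O\big(ns(B\log^{2+\varepsilon}s+\mathsf M(B))\big)$, at the heights of Theorem 4.2;*
3. *size $O\big(ns\,\mathsf M(B)\log^{3+\varepsilon}s\big)$ and depth $O(\log(sB))$, at the heights of Theorem 4.3.*

*Proof.* The sizes follow from Fact 2.2 and the three theorems over $\mathbb Z/2^B\mathbb Z$.

For the depth, represent each ring element as a sum of two words. Carry-save adders perform an addition in this representation with size $O(B)$ and constant depth. The same holds for subtraction, since $-(u+v)\equiv\bar u+\bar v+2$, where bars denote bitwise complements. Convert to ordinary binary only before multiplications and at the outputs. Every path contains at most one multiplication, so the depth is $O(\log s+\log B)$. ∎

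**Corollary 4.5.** *Let $n_0$ be the threshold of Theorem 4.3 for $\varepsilon=1$. Consider an MMV-RAM algorithm with $T$ steps, whose MMU calls have $N$ rows in total. Using one additional VCU instruction, it can be run without the MMU in $O(T\log(sB))$ steps. The MMU calls are replaced by vector work*
$$(N+Tn_0)\,sB\operatorname{polylog}(sB).$$

*Proof.* Pad each call to height at least $n_0$, and take the circuit of Corollary 4.4(3). The new instruction acts on a vector that holds one bit for each input and gate of this circuit. It keeps the inputs and recomputes every gate from the stored values of its predecessors. It has constant depth and linear size. For fixed $s$, its word-level wiring repeats a finite pattern, so it is uniform in $n$ and $B$. After $O(\log(sB))$ applications, all gates hold their correct values. ∎

#### 4.4.2 The block-vector extension

The extension proposed in [SSZ25, §3.3.2] computes $k$ independent $s\times s$ products in one step. We compare it with the standard MMU in an algebraic version of the model, over a fixed field.

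A program is a fixed sequence of steps, whose arguments are inputs, constants or earlier values. A *vector step* performs any number of operations $+,-,\times$ in parallel. A *matrix step* multiplies an $n\times s$ matrix by an $s\times s$ matrix, for any $n$. Data movement is free. The *volume* is the total number of values produced. The extended unit thus computes $k$ products with volume $ks^2$.

**Theorem 4.6.** *In this algebraic model, $k$ independent $s\times s$ products can be computed with the standard MMU in $O(1)$ steps and volume $ks^{\omega+o(1)}$. Conversely, there is a threshold $k_0(s)=2^{(\log s)^{O(1)}}$ such that every program for them with at most $k/k_0$ matrix steps has volume $\Omega(ks^\omega)$.*

*Proof.* For the lower bound, consider a program with volume $V$ and $T$ matrix steps. Let $n_1$ be the threshold of Theorem 4.2 for $\varepsilon=1$. Pad each matrix step to height at least $n_1$ and replace it by the circuit of that theorem. The result has $O(V+Tn_1s)$ multiplications. Fact 2.3 gives
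$$ks^\omega\le C'(V+Tn_1s)$$
for an absolute constant $C'$. With $k_0=2C'n_1$ and $T\le k/k_0$, we obtain $V\ge ks^\omega/(2C')$.

The upper bound uses a constant number of recursion levels, an idea also used in [PPJA18]. Let $q=\lfloor s^{1/3}\rfloor$, and take a bilinear algorithm of minimum rank $P$ for the $q\times q$ product. Then $q^2\le P\le q^3\le s$. Its third tensor power multiplies $q^3\times q^3$ matrices with nine linear stages and one element-wise product. Since $s\le8q^3$, each $s\times s$ product reduces to $O(1)$ products of this size.

Over the whole batch, a linear stage applies one fixed matrix, padded to size $P\times P$, to $O(kP^2)$ vectors. One matrix step does this, using an operand with $\lfloor s/P\rfloor$ identical diagonal blocks. The total volume is $O(kP^3)=ks^{\omega+o(1)}$. ∎

In this regime, the extension therefore saves a fixed power of $s$ exactly when $\omega>2$. A lower bound matching $\omega\le9/4$ has recently been announced (see the account in [BG26]), which would make the saving $s^{1/4+o(1)}$. None of our proofs uses it.

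## 5 Conclusion & future work

On sufficiently tall inputs, the matrix product of MMV-RAM needs only $O(\log^2s)$ ring operations per entry. With a somewhat larger polylogarithmic overhead, it also has logarithmic depth. The main tool is an aggregation step whose corrections invoke the existing circuits on only a small fraction of the data.

The thresholds on $n$ are too large for an experimental evaluation, and three questions remain open:

1. Can $O(s\log^2s)$ operations per row be reduced to $O(s\log s)$, or even to $O(s)$? We prove no lower bound beyond the trivial one.
2. Can logarithmic depth and polylogarithmic overhead be achieved together at quasi-polynomial height?
3. Is polylogarithmic overhead possible for constant-depth threshold circuits, the sample implementation of the MMU in [SSZ25]? Our circuits do not have constant depth.
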